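# Ship the Models or Ship the Data: The Communication Cost of Finding the Right Collaborators

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a client often finds its collaborators by downloading their models and testing them on its own data. However, the cost of this search grows linearly with the number $k$ of candidate models. One might hope that gradients, sketches, referrals or many rounds of interaction remove this factor. We prove that in general they do not. For $b$-bit models whose accuracies differ by order $\varepsilon$, a client that downloads only $m\ll k$ models' worth of bits must, in the worst case, upload $\Theta(b\,\varepsilon^{-2}\log(k/m))$ bits. This is the cost of sending raw examples. The lower bound holds for every interactive protocol, and it persists until the client has enough data to learn alone. It also shows that uniform exploration of peers is optimal up to a constant, and that even very weak local privacy forces a linear download. A second lower bound covers smooth model classes, including rank-one adapters.

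## 1 Introduction

Federated learning (FL) lets clients train models together while their examples stay where they were collected. When the clients' distributions differ, each client must also discover whose models suit it. FedeRiCo (Sui et al., 2022) does this without a server. In each round a client pulls the models of a few peers, some chosen uniformly at random, and scores them on its local data. One round is cheap. But if there are $k$ equally large groups, about $k$ pulls are needed before a useful model appears.

As an example, suppose that the rest of the network has already learned all $k$ group models perfectly. A new client has enough data to recognize its model, but too little to learn it. The client can download all $k$ models. It can also upload its examples and let the network choose, which is what FL was meant to avoid. For linear regression with isotropic inputs there is a third option, because a single gradient summarizes the dataset. The question is whether such an option exists in general.

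We show that it does not. The obstacle is identifying the group: a client that knew its group would download just one model.

**Our contributions.** We prove a trade-off between upload and download for every class that contains many nearly uncorrelated classifiers (Theorem 1). It allows arbitrary interaction, randomness and computation. A simple protocol matches it in the worst case (Theorem 3), so the total communication needed for $b$-bit models and examples is
$$\Theta\big(b\cdot\min\{k,\ \varepsilon^{-2}\log(2+k\varepsilon^2)\}\big).$$
We prove a second trade-off for smooth models with Gaussian noise (Theorem 2). It shows that the saving available for linear models is already lost for bilinear ones. Both results come from one method, which bounds the curvature of a protocol's log-likelihood as a function of the signal strength.

**Paper outline.** Section 2 reviews earlier work. Section 3 formulates the problem and states the bounds. Section 4 derives consequences for decentralized and private FL, and Section 5 concludes. The lower bounds are proved in the appendix.

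## 2 Related work

**Selecting collaborators.** HypCluster (Mansour et al., 2020), IFCA (Ghosh et al., 2020) and FedEM (Marfoq et al., 2021) send every component model to every participating client. FedFomo (Zhang et al., 2021) and FedeRiCo sample peers' models. Clustered FL (Sattler et al., 2020) compares uploaded updates instead. Isaksson et al. (2026) aim to reduce the download by using side information about clients. We know of no earlier lower bound for this selection step that covers all protocols.

**Asymmetric communication.** Miltersen et al. (1998) developed trade-offs between the two directions of communication and their connection to data structures, which we use in Corollary 2. The closest result to ours is by Andoni et al. (2006). For $(1+\varepsilon)$-approximate near neighbors among $k$ points, they show that the query holder sends $\Omega(\varepsilon^{-2}\log k)$ bits or the database holder sends $k^{1-\delta}$ bits. Theorem 1 concerns i.i.d. data, gains the model size $b$ as a factor on both sides, and gives the whole curve.

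**Estimating a correlation.** Chakrabarti and Regev (2012) show that an inner product cannot be too concentrated on a large rectangle. Our variance estimates follow that idea. Hadar et al. (2019) obtain sharp interactive bounds through a data processing inequality that tensorizes over independent pairs. Here one model labels all the examples, so that product structure is absent.

**Learning with few bits.** Steinhardt et al. (2016) and Garg et al. (2018) use the fact that a diffuse posterior over nearly orthogonal hypotheses predicts almost no labels. We use it as well. For parities with noise, Garg et al. (2021) obtain a memory lower bound proportional to $1/\varepsilon$. Reaching $1/\varepsilon^2$, in our two-party setting, is the purpose of the curvature argument. We also use the direct-sum principle of information complexity (Bar-Yossef et al., 2004) and Gaussian sample cloning (Nemirovski, 2000).

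## 3 Finding the right collaborator with limited communication

### 3.1 Problem formulation

The models $\Theta=(\theta_1,\dots,\theta_k)$, $k\ge2$, are drawn independently from a prior $\pi$. The client's group $J$ is uniform on $[k]$ and unknown to everyone. Its dataset $Z$ is generated from $\theta_J$. We consider two settings.

**Classification.** There are $2^b$ classifiers $h_\theta:\mathcal X\to\{\pm1\}$ and an input distribution $p$ such that
$$|\mathbb E_p[h_\theta h_{\theta'}]|\le2^{-b}\qquad(\theta\ne\theta').$$
Such a family exists whenever the statistical query dimension of the model class is at least $2^b$ (Blum et al., 1994). The prior is uniform. The dataset consists of $n$ i.i.d. examples with $x\sim p$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=\varepsilon h_{\theta_J}(x)$. All groups share the input distribution, as Sui et al. assume.

The client may output any classifier $g$. It *succeeds* if $\mathbb E_p[g\,h_{\theta_J}]\ge1/2$, that is, if its accuracy is within $\varepsilon/4$ of the best possible.

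**Smooth regression.** The prior is supported on the unit sphere of a Euclidean space, and for some $N\ge d$,
$$\mathbb E\theta=0,\qquad \mathbb E\theta\theta^\top\preceq I/N,\qquad \mathbb E e^{t(F(\theta)-\mathbb EF)}\le e^{t^2/(2d)}\tag{1}$$
for all real $t$ and all 1-Lipschitz $F$ on the sphere. Here $d$ plays the role of the number of parameters, and $N$ that of the number of features. The client observes $Z=\Delta\theta_J+\mathcal N(0,I)$. This is the sufficient statistic of a regression with orthonormal design, and $\Delta^2$ is proportional to the sample size. The client succeeds if it outputs a unit vector $g$ with $\langle g,\theta_J\rangle\ge1/2$.

**Protocols.** We merge all other clients and any server into one party, the *network*, and give it $\Theta$. It can simulate their data. A lower bound therefore applies to each client of a federated protocol in which groups are assigned independently.

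The two parties exchange bits for an arbitrary bounded number of steps, using private and public randomness. The transcript so far determines who speaks next and when the protocol ends. The *download* is at most $D$ if the network sends at most $D$ bits in every run.

Fix the public randomness. For a partial transcript $\sigma$, let $f_\sigma(z)$ be the product of the conditional probabilities of the client's bits in $\sigma$ when its dataset is $z$. The *leakage* is at most $U$ if there is a dummy client, which never reads the dataset, whose corresponding products $q_\sigma$ satisfy
$$f_\sigma(z)\le2^Uq_\sigma\qquad\text{for all }\sigma,z.\tag{2}$$
A client that uploads at most $U$ bits has leakage at most $U$, since the dummy can send fair coins. A client that is $(U\ln2)$-differentially private with respect to its whole dataset also has leakage at most $U$, since the dummy can use a fixed dataset.

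Throughout, $c$ and $C$ denote positive absolute constants.

### 3.2 Lower bounds for all protocols

**Theorem 1 (Classification).** *Suppose that $\varepsilon\le1/4$, $n\varepsilon^2\le cb$ and $\ln(nk)\le cb$. Every protocol with leakage $U$ and download $D$ satisfies*
$$\Pr(\text{success})\le C\exp\!\Big(\frac{32\,\varepsilon^2U}{b}\Big)\sqrt{\frac{D}{kb}}+e^{-cb}.$$

**Theorem 2 (Smooth regression).** *Suppose that $\Delta\ge1$ and $d\ge C\Delta^4(\Delta^2+\ln(kd))$, with $d\ge1$. Every protocol with leakage $U$ and download $D$ satisfies*
$$\Pr(\text{success})\le C\exp\!\Big(\frac{3\Delta^2U}{N}\Big)\sqrt{\frac{\Delta^4D}{kd}}+e^{-cd/\Delta^4}.$$

We choose the constants so that the last term in each bound is at most $1/2$. The proofs are in Appendices A–C.

**Remark 1.** Local training succeeds once $n\ge Cb/\varepsilon^2$, by empirical risk minimization over the $2^b$ classifiers. Hence the condition $n\varepsilon^2\le cb$ is necessary up to a constant. Below that threshold, the bound does not depend on $n$.

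**Remark 2.** The proofs have two parts. If the client's data were pure noise, a short download could describe only a few of the $k$ models. To describe the right one, the network must be steered by the data. We bound this steering by scaling the signal by a factor $\tau\in[0,2]$. At every $\tau$, part of the dataset can be treated as pure noise. A protocol with little leakage cannot remove much of the posterior variance that this part contributes, and the lost variance controls the curvature of the log-likelihood in $\tau$.

### 3.3 Communication-efficient protocol

The matching protocol works for any $k$ classifiers and any client distribution. It has a download budget of $m\in[k]$ models and a tolerance $\gamma>0$.

1. The client uploads $u=\lceil2\gamma^{-2}\ln(20k/m)\rceil$ examples. If $m=k$, this step is skipped.
2. The network returns the $m$ models with the fewest mistakes on them.
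3. The client keeps the returned model with the fewest mistakes on $\lceil2\gamma^{-2}\ln(20m)\rceil$ further examples.

**Theorem 3.** *With probability at least $0.9$, the error of the chosen model is within $2\gamma$ of the smallest error among the $k$ models.*

*Proof.* Call a model bad if its error exceeds the minimum by more than $\gamma$. By Hoeffding's inequality, a bad model ties or beats the best one in step 2 with probability at most $e^{-u\gamma^2/2}$. So the expected number of such models is at most $m/20$. If all returned models are bad, there are at least $m$ of them, which has probability at most $1/20$. In step 3, Hoeffding's inequality and a union bound show that the client loses at most another $\gamma$, except with probability $1/20$. ∎

## 4 Consequences

### 4.1 The exact trade-off

Take $h_\theta(x)=\cos(\pi\langle\theta,x\rangle)$, with $\theta\in\{0,1\}^b$ and $x$ uniform on $\{0,1\}^b$. (In this formula $\pi$ is the usual constant.) These single neurons are the parity functions, and they are exactly orthogonal. A model has $b$ bits and an example has $b+1$.

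**Corollary 1.** *For this class, assume the conditions of Theorem 1 and $n\ge C\varepsilon^{-2}\ln k$, and require success with probability $0.9$.*

*(a) With download $mb$, where $1\le m\le ck$, the least possible upload is $\Theta\big(b\,\varepsilon^{-2}\ln(k/m)\big)$.*

*(b) The least possible total communication is $\Theta\big(b\min\{k,\varepsilon^{-2}\ln(2+k\varepsilon^2)\}\big)$.*

*Proof.* For the upper bounds, use Theorem 3 with $\gamma=\varepsilon/8$. In (b), take $m=\min\{k,\lceil\varepsilon^{-2}\rceil\}$.

The lower bound in (a) is Theorem 1 rearranged. For (b), put $x=k\varepsilon^2$, and suppose that the total is at most $c_1b\min\{k,\varepsilon^{-2}\ln(2+x)\}$ with $c_1\le1/128$. The first term in Theorem 1 is then at most
$$C(2+x)^{1/4}\sqrt{c_1\min\{1,\ln(2+x)/x\}}=O(\sqrt{c_1}).$$
This is less than $0.4$ when $c_1$ is small. ∎

Each halving of the download thus costs the equivalent of $\Theta(\varepsilon^{-2})$ raw examples. When $k\le\varepsilon^{-2}$, downloading every model is optimal up to a constant. Since Theorem 3 holds for every class, these are the worst-case rates over all classes with $O(b)$-bit models and examples.

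### 4.2 The number of peers

A decentralized network might use routing tables, hashing or referrals to lead a newcomer to its group. Suppose there are $K$ peers. Before the newcomer arrives, the state of each peer is determined by public randomness and at most $sb$ further bits. Those bits may depend on $\Theta$ in any way. A peer's own dataset counts as one model here, because its inputs and label noise can be treated as public randomness.

**Corollary 2.** *Assume the conditions of Theorem 1 and $k\lceil\log_2K\rceil\le b/\varepsilon^2$. If a protocol involves at most $t$ peers in every run and succeeds with probability $0.9$, then $t\ge ck/s$. This holds for messages of any length, and even if peers forward the query to one another.*

*Proof.* We may assume $t\le k$, since $s\geq 1$. Whenever a new peer becomes involved, let the client name it, download its $sb$ bits and simulate it from then on. This is a protocol with $U\le t\lceil\log_2K\rceil\le b/\varepsilon^2$ and $D\le tsb$. Apply Theorem 1. ∎

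Suppose the groups are balanced and each peer holds its group's model. Then $O(k)$ uniformly sampled peers include a member of the client's group with probability $0.99$. The uniform exploration in FedeRiCo is therefore optimal up to a constant among all schemes that store $O(1)$ models per peer.

### 4.3 Privacy

Theorem 1 restricts leakage rather than message length, so it gives the following directly.

**Corollary 3.** *Assume the conditions of Theorem 1. If the client is differentially private with any parameter up to $b/\varepsilon^2$ and succeeds with probability $0.9$, then $D\ge ckb$.*

This privacy requirement is extremely weak. It allows the client to publish about $\varepsilon^{-2}$ of its parity examples in full.

### 4.4 Low-rank models

The overhead also appears in classes that are easy to learn. Fix $p\ge1$ and let $\theta=u_1\otimes\dots\otimes u_p$, with independent factors that are uniform on the unit sphere of $\mathbb R^q$. The case $p=1$ is a linear model, and $p=2$ is a rank-one adapter for a $q\times q$ layer.

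The map from the factors to $\theta$ is $\sqrt p$-Lipschitz. The sphere satisfies a logarithmic Sobolev inequality with constant $q-1$, and this inequality tensorizes (Ledoux, 2001). So (1) holds with $N=q^p$ and $d=(q-1)/p$.

**Corollary 4.** *Let $\Delta^2=C_0\ln k$ for a large constant $C_0$, and assume the conditions of Theorem 2. The total communication needed for success with probability $0.9$ is*
$$O\big(\min\{kq,\,q^p\}\big)\qquad\text{and}\qquad\Omega\big(\min\{kq,\,q^p\}/\ln^2k\big),$$
*with constants depending on $p$.*

*Proof.* By Theorem 2, either $U\ge N/\Delta^2$ or $D\ge ckd/\Delta^4$. This gives the lower bound.

For the upper bound, a model can be rounded to a unit vector within distance $1/10$ using $O(q)$ bits. The network can send all $k$ rounded models, and the client keeps the one most correlated with $Z$. Alternatively, the client rounds each entry of $Z$ to an integer without bias, which takes $O(q^p)$ bits with probability $0.99$. The network then returns the rounded model most correlated with this vector.

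In both cases the noise along each candidate is sub-Gaussian with constant variance. With probability $0.95$, it is below $\Delta/10$ in absolute value for all $k$ candidates. The selected model then has correlation at least $0.7$ with $\theta_J$. ∎

For linear models, $O(q)$ bits suffice. For rank-one adapters with $k\le q$, the factor $k$ is unavoidable up to logarithms.

## 5 Conclusion and future work

We determined the worst-case communication that a client needs to find the model suited to it. No protocol improves by more than a constant factor on uploading some raw examples and downloading the best-scoring models. This identifies a regime in which the exhaustive comparisons made by mixture-based FL methods are necessary.

The lower bounds concern random models from the stated classes. Models with additional structure, such as a hierarchy, may be cheaper to search. Theorem 2 also leaves a gap that is polynomial in $\Delta$. Closing that gap is a natural next step, as is treating smooth classes whose examples are cheaper to send than their sufficient statistics.

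## References

- Andoni, Indyk and Pătraşcu. On the optimality of the dimensionality reduction method. FOCS, 2006.
- Bar-Yossef, Jayram, Kumar and Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- Blum, Furst, Jackson, Kearns, Mansour and Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- Chakrabarti and Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Garg, Kothari, Liu and Raz. Memory-sample lower bounds for learning parity with noise. RANDOM, 2021.
- Garg, Raz and Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- Ghosh, Chung, Yin and Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.
- Hadar, Liu, Polyanskiy and Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
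- Isaksson, Cöster, Girdzijauskas and Haridi. Communication-efficient clustered federated learning in non-IID wireless networks. arXiv:2610.38970, 2026.
- Laurent and Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.
- Mansour, Mohri, Ro and Suresh. Three approaches for personalization with applications to federated learning. arXiv, 2020.
- Marfoq, Neglia, Bellet, Kameni and Vidal. Federated multi-task learning under a mixture of distributions. NeurIPS, 2021.
- Miltersen, Nisan, Safra and Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
- Nemirovski. Topics in non-parametric statistics. Saint-Flour lecture notes, 2000.
- Sattler, Müller and Samek. Clustered federated learning. IEEE TNNLS, 2020.
- Steinhardt, Valiant and Wager. Memory, communication, and statistical queries. COLT, 2016.
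- Sui, Wen, Lau, Ross and Cresswell. Find your friends: Personalized federated learning with the right collaborators. arXiv:2210.06597, 2022.
- Zhang, Sapra, Fidler, Yeung and Alvarez. Personalized federated learning with first order model optimization. ICLR, 2021.

# Appendix

## A A general reduction

Fix the public randomness, an index $j\in[k]$ and a threshold $a\ge2$.

**Scaling the signal.** For $\tau\in[0,2]$, let $P_\tau$ be the law of a run in which $Z$ is generated from $\theta_j$, with $\varepsilon$ or $\Delta$ multiplied by $\tau$. Then $P_1$ is the true law given $J=j$. Under $P_0$, the dataset is independent of $\Theta$, and this law does not depend on $j$. The density $dP_\tau/dP_0$ is a function $\Lambda_\tau(Z,\theta_j)$, which is positive in both settings.

**Stopping the transcript.** Given $(z,\Theta)$, the probability that the transcript begins with $\sigma$ factorizes as $f_\sigma(z)g_\sigma(\Theta)$. Under $P_0$, the posterior of $\theta_j$ given $\sigma$ therefore has density
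$$\rho_\sigma(\theta)=\mathbb E[g_\sigma(\Theta)\mid\theta_j=\theta]\,/\,\mathbb E g_\sigma(\Theta)$$
with respect to $\pi$. It changes only when the network speaks.

Say that $j$ is *exposed* as soon as $\rho_\sigma(\theta_j)>e^a$, and let $E_j$ be the event that this ever happens. Define the stopped transcript $T$ as follows. On $E_j$, it is the prefix just before the exposing bit, together with the mark "stop". Otherwise, it is the full transcript with the mark "end". In particular, $T$ determines whether $E_j$ occurs.

For a value $t$ of $T$ with prefix $\sigma$,
$$\Pr(T=t\mid z,\Theta)=f_\sigma(z)G_t(\Theta),\qquad G_t(\Theta)\le g_\sigma(\Theta)\,\mathbf 1\{\rho_\sigma(\theta_j)\le e^a\}.\tag{3}$$
So $Z$ and $\theta_j$ are independent given $T$ under $P_0$. Let $\nu_T$ be the conditional law of $\theta_j$. The likelihood ratio of $(T,Z)$ under $P_\tau$ against $P_0$ is
$$r(\tau)=\int\Lambda_\tau(Z,\theta)\,\nu_T(d\theta).$$
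It is positive and smooth in $\tau$, with $r(0)=1$ and $\mathbb E_0r(\tau)=1$.

**Splitting the data.** A *split* at $\tau$ generates $Z$ under $P_\tau$ as a function of two parts $(Z',Z'')$, with three properties:

- $Z'$ has a density $\Lambda'(\cdot,\theta_j)$ with respect to a reference law that does not depend on $\Theta$.
- $Z''$ is independent of $\Theta$ given $Z'$.
- Drawing $Z'$ from the reference law instead produces $P_0$.

We keep the symbols $P_\tau$ and $P_0$ for the laws that include these parts. By (3), the posterior of $\theta_j$ given $(T,Z',Z'')$ under $P_\tau$ is
$$\nu(d\theta)=\Lambda'(Z',\theta)\,\nu_T(d\theta)/r',\qquad r'=\int\Lambda'(Z',\theta)\,\nu_T(d\theta).$$
It does not depend on $Z''$. Put $\chi=\|d\nu/d\pi\|_{L^2(\pi)}$, and call $\nu$ *diffuse* if $\chi\le e^{2a}$.

We assume that a split is given for each $\tau\in[0,2]$, and that the following hold for all such $\tau$.

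**Assumption 1.** The quantities $D+1$, $\mathbb E_0\Lambda_1^2$, $\mathbb E_0\Lambda'^2$ and $\mathbb E_\tau(\Lambda_1/\Lambda_\tau)^2$ are at most $e^{a/8}$. Every fixed output is successful for a set of $\theta$ of prior probability at most $e^{-2a}$.

**Assumption 2.** There is a function $V=V(\nu,Z',Z'')\le a$ such that
$$-(\ln r)''(\tau)\le\mathbb E_\tau[V\mid T,Z].$$
There are also a constant $\kappa\ge0$, not depending on $\tau$, and an event $\mathcal T$, depending only on $Z''$, with $P_\tau(\mathcal T^c)\le e^{-a}$. For every fixed diffuse $\nu$ and every $Z'$,
$$\Pr\nolimits_{Z''}(\mathcal T,\ V>\kappa\mid Z')\le2^{-U}e^{-a}.$$

**Proposition 4.** *Under Assumptions 1 and 2,*
$$\Pr(\text{success})\le\sqrt{\frac{e^{\kappa+1}D}{k(a-1)}}+5ae^{-a/8}.$$

*Proof.*

**(1) Few models are exposed under $P_0$.** Let $\Pi$ be the full transcript, and let $I_j=I(\theta_j;\Pi)$ under $P_0$, in nats. The models are independent, and the client's bits are independent of $\Theta$ given the past. Hence $\sum_jI_j\le I(\Theta;\Pi)\le D$.

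Put $p_j=P_0(E_j)$. Decompose $E_j$ according to the first prefix at which $\rho_\sigma(\theta_j)>e^a$. This shows that $E_j$ has probability at most $e^{-a}p_j$ under the product of the marginals of $\theta_j$ and $\Pi$. By data processing,
$$I_j\ge ap_j+(1-p_j)\ln(1-p_j)\ge(a-1)p_j.$$
Therefore
$$\frac1k\sum_jP_0(E_j)\le\frac{D}{k(a-1)}.\tag{4}$$

**(2) The posterior is usually diffuse.** Call a value $t$ with prefix $\sigma$ *flat* if $P_0(T=t)\ge e^{-a}P_0(\sigma)$. By (3), a flat $t$ has $d\nu_t/d\pi\le e^{2a}$.

A run passes through at most $D$ prefixes at which the network speaks, and it has one end. So $P_0(T\text{ is not flat})\le(D+1)e^{-a}$. By Cauchy–Schwarz and Assumption 1,
$$P_\tau(T\text{ is not flat})\le e^{-3a/8}.$$

When $T$ is flat, $r'\chi\le e^a\|\Lambda'\|_{L^2(\nu_T)}$. Since $r'$ is the likelihood ratio of $(T,Z')$,
$$\mathbb E_\tau[\chi\,\mathbf 1_{\rm flat}]\le e^a\,\mathbb E_0\|\Lambda'\|_{L^2(\nu_T)}\le e^a(\mathbb E_0\Lambda'^2)^{1/2}\le e^{17a/16}.$$
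By Markov's inequality, $\nu$ fails to be diffuse with $P_\tau$-probability at most $2e^{-3a/8}$.

**(3) The curvature is usually small.** Let $Q_\tau$ have the same law for $(\Theta,Z',Z'')$ as $P_\tau$, but run the dummy client, with the same stopping rule. By (2) and (3), $P_\tau\le2^UQ_\tau$ as measures on $(\Theta,Z',Z'',T)$.

Compute $\nu$ from $(T,Z')$ by the same formula, and declare it not diffuse if $r'=0$. Under $Q_\tau$, the part $Z''$ is independent of $T$ given $Z'$. So Assumption 2 gives
$$P_\tau(\nu\text{ is diffuse},\ \mathcal T,\ V>\kappa)\le2^U\cdot2^{-U}e^{-a}=e^{-a}.$$
With step (2), this yields $P_\tau(V>\kappa)\le4e^{-3a/8}$.

Define $\delta(\tau)=\max\{0,\,-(\ln r)''(\tau)-\kappa\}$. Then $\delta(\tau)\le aP_\tau(V>\kappa\mid T,Z)$. By Cauchy–Schwarz,
$$\mathbb E_1\delta(\tau)\le\big(\mathbb E_\tau(\Lambda_1/\Lambda_\tau)^2\big)^{1/2}\,a\,P_\tau(V>\kappa)^{1/2}\le2ae^{-a/8}.$$
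The event $\mathcal G=\{\int_0^2\delta(\tau)\,d\tau\le1\}$ thus satisfies $P_1(\mathcal G^c)\le4ae^{-a/8}$.

**(4) The true model is rarely exposed.** On $\mathcal G$,
$$\ln r(2)-2\ln r(1)=\int_0^2(1-|\tau-1|)\,(\ln r)''(\tau)\,d\tau\ge-\kappa-1.$$
That is, $r(1)^2\le e^{\kappa+1}r(2)$. Both $E_j$ and $\mathcal G$ are determined by $(T,Z)$, and $\mathbb E_0r(2)=1$. Hence
$$P_1(E_j)\le\mathbb E_0[r(1)\mathbf 1_{E_j\cap\mathcal G}]+P_1(\mathcal G^c)\le\sqrt{e^{\kappa+1}P_0(E_j)}+4ae^{-a/8}.\tag{5}$$

**(5) Success requires exposure.** Under $P_0$, condition on everything the client sees, including its private randomness. Its output is then fixed, and $\theta_j$ has density $\rho_\Pi$. On $E_j^c$ we have $\rho_\Pi(\theta_j)\le e^a$.

By Assumption 1, the probability under $P_0$ that the output is successful for $\theta_j$ and $E_j$ fails is at most $e^a e^{-2a}$. By Cauchy–Schwarz, the same event has $P_1$-probability at most $e^{-7a/16}\le ae^{-a/8}$.

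Add this to (5), average over $j$, and apply Jensen's inequality and (4). The resulting bound holds for every value of the public randomness. ∎

## B Proof of Theorem 1

Set $a=(b\ln2)/8$, so that $2^b=e^{8a}$. We may assume $D\le kb$, since otherwise the claim is trivial. When $c$ is small, the hypotheses force $b$ to be large and imply
$$16n\varepsilon^2\le a/8,\qquad kb+1\le e^{a/8},\qquad2n^6\le e^{3a}.$$

The Gram matrix of the classifiers has unit diagonal, and its off-diagonal row sums are at most 1 in absolute value. So its norm is at most 2. For all real coefficients $\lambda_\theta$ and all functions $g$,
$$\mathbb E_p\Big(\sum_\theta\lambda_\theta h_\theta\Big)^2\le2\sum_\theta\lambda_\theta^2,\qquad\sum_\theta(\mathbb E_p[gh_\theta])^2\le2\,\mathbb E_pg^2.\tag{6}$$

Write $w_s=y_sh_{\theta_j}(x_s)$, so that $\Lambda_\tau=\prod_s(1+\tau\varepsilon w_s)$.

**The split.** Put each index into a set $R$ independently with probability $\tau/4$. Labels in $R$ have bias $4\varepsilon$ toward $h_{\theta_j}$, and the other labels are fair coins. The overall bias is $\tau\varepsilon$, as required. Let $Z'$ consist of $R$ and its examples, and let $Z''$ consist of the remaining examples. Then $\Lambda'=\prod_{s\in R}(1+4\varepsilon w_s)$.

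**Assumption 1.** We have $\mathbb E_0\Lambda_1^2\le e^{n\varepsilon^2}$ and $\mathbb E_0\Lambda'^2\le e^{16n\varepsilon^2}$. Also,
$$\mathbb E_\tau(\Lambda_1/\Lambda_\tau)^2=\Big(1+\frac{(1-\tau)^2\varepsilon^2}{1-\tau^2\varepsilon^2}\Big)^n\le e^{2n\varepsilon^2}.$$
By (6), a fixed classifier is successful for at most 8 values of $\theta$, and $8\cdot2^{-b}\le e^{-2a}$.

**Assumption 2.** Let $\varepsilon_\tau=\varepsilon/(1-\tau/4)\le2\varepsilon$. Giving the labels outside $R$ the bias $t\varepsilon_\tau$ changes the overall bias to $(\tau+t)\varepsilon$. Hence
$$\frac{r(\tau+t)}{r(\tau)}=\mathbb E_\tau\Big[\prod_{s\notin R}(1+t\varepsilon_\tau w_s)\ \Big|\ T,Z\Big].$$
Put $S=\sum_{s\notin R}w_s$. Differentiating the logarithm twice at $t=0$ gives
$$(\ln r)''(\tau)=\varepsilon_\tau^2\big(\operatorname{Var}_\tau(S\mid T,Z)-\mathbb E_\tau[\,|R^c|\mid T,Z]\big).$$
Conditioning further on $R$ can only decrease the expected variance. So the first requirement of Assumption 2 holds with
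$$V=\varepsilon_\tau^2\big(|R^c|-\operatorname{Var}_{\theta\sim\nu}S\big)\le4n\varepsilon^2\le a.$$

Let $\mathcal T$ be the sure event, and let $u=\lceil8U/b\rceil+1$. A diffuse $\nu$ satisfies $\sum_\theta\nu(\theta)^2=2^{-b}\chi^2\le e^{-4a}$. Apply Lemma 5 below to the examples outside $R$. Except with probability
$$(2n^6e^{-4a})^u\le e^{-au}\le2^{-U}e^{-a},$$
we have $V\le4\varepsilon^2(2u+3)\le64\varepsilon^2U/b+2$. We take this last quantity as $\kappa$. Proposition 4 now gives the theorem. ∎

**Lemma 5.** *Fix a distribution $\nu$ with $\sum_\theta\nu(\theta)^2\le\eta$. Let $x_1,\dots,x_\ell$ be i.i.d. from $p$, with $\ell\le n$, and let $u\ge1$ be an integer. Except with probability $(2n^6\eta)^u$, all signs $y_1,\dots,y_\ell$ satisfy*
$$\operatorname{Var}_{\theta\sim\nu}\sum_{s=1}^\ell y_sh_\theta(x_s)\ge\ell-2u-3.$$

*Proof.* Put $H_0(\theta)=1$ and $H_s(\theta)=h_\theta(x_s)$. Form a graph on $\{0,\dots,\ell\}$ by joining $s\ne s'$ when $|\mathbb E_\nu H_sH_{s'}|>n^{-2}$.

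For $s\ne0$, condition on $H_{s'}$ and apply (6) with $\lambda_\theta=\nu(\theta)H_{s'}(\theta)$. By Chebyshev's inequality, the edge $\{s,s'\}$ is present with conditional probability at most $2n^4\eta$.

Now fix a forest with $u$ edges. Root each of its trees, using vertex $0$ as the root of the tree that contains it, and reveal parents before children. The graph contains this forest with probability at most $(2n^4\eta)^u$. There are at most $n^{2u}$ such forests. So, except with the stated probability, the graph contains none of them. It then has fewer than $2u$ non-isolated vertices.

Let $F$ be the set of isolated vertices in $[\ell]$, so that $|F|\ge\ell-2u$. For $s\in F$ and $s'\ne s$,
$$\operatorname{Var}_\nu H_s\ge1-n^{-4},\qquad|\operatorname{Cov}_\nu(H_s,H_{s'})|\le2n^{-2}.$$
Split the sum into its terms in $F$ and the rest, and discard the nonnegative variance of the rest. At most $n^2$ covariance terms remain, and each involves an index in $F$. The variance is therefore at least $|F|-1-2$. ∎

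## C Proof of Theorem 2

Set $a=d/(16\Delta^4)$. We may assume $D\le kd$. The hypothesis on $d$ gives $8\Delta^2\le a/8$ and $kd+1\le e^{a/8}$. Here $\Lambda_\tau=\exp(\tau\Delta\langle\theta_j,Z\rangle-\tau^2\Delta^2/2)$.

**The split.** Write $Z=(Z'+W)/\sqrt2$, where $Z'\sim\mathcal N(\sqrt2\,\tau\Delta\theta_j,I)$ and $Z''=W\sim\mathcal N(0,I)$ are independent given $\Theta$. The reference law of $Z'$ is standard Gaussian.

**Assumption 1.** The three second moments are $e^{\Delta^2}$, $e^{2\tau^2\Delta^2}$ and $e^{(1-\tau)^2\Delta^2}$, and each is at most $e^{a/8}$. By (1), a fixed unit vector is successful with prior probability at most $e^{-d/8}\le e^{-2a}$.

**Assumption 2.** Shifting $W$ by $\sqrt2\,t\Delta\theta_j$ changes $\tau$ to $\tau+t$. Hence
$$\frac{r(\tau+t)}{r(\tau)}=\mathbb E_\tau\big[\exp\big(\sqrt2\,t\Delta\langle\theta_j,W\rangle-t^2\Delta^2\big)\ \big|\ T,Z\big],$$
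and so
$$(\ln r)''(\tau)=2\Delta^2\big(\operatorname{Var}_\tau(\langle\theta_j,W\rangle\mid T,Z)-1\big).$$
Condition further on $(Z',W)$. The first requirement of Assumption 2 then holds with
$$V=2\Delta^2(1-W^\top\Sigma W)\le a,\qquad\Sigma=\operatorname{Cov}_\nu(\theta).$$

We use the following inequalities (Laurent and Massart, 2000, Lemma 1). For $A\succeq0$ and $t>0$, each holds except with probability $e^{-t}$:
$$W^\top AW\ge\operatorname{tr}A-2\|A\|_F\sqrt t,\qquad W^\top AW\le\operatorname{tr}A+2\|A\|_F\sqrt t+2\|A\|t.$$
Since $\|A\|_F^2\le\|A\|\operatorname{tr}A$, the last expression is at most $2\operatorname{tr}A+3\|A\|t$.

Let $\Gamma=\mathbb E_\pi\theta\theta^\top$. It has trace 1 and $\|\Gamma\|_F^2\le1/N$. So the event
$$\mathcal T=\{W^\top\Gamma W\ge1-2\sqrt{a/N}\}$$
fails with probability at most $e^{-a}$.

Fix a diffuse $\nu$. Then $\mathrm{KL}(\nu\|\pi)\le\ln\chi^2\le4a$. By (1) and the variational formula for relative entropy, every 1-Lipschitz $F$ satisfies
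$$|\mathbb E_\nu F-\mathbb E_\pi F|\le\sqrt{8a/d}\le\Delta^{-2}.\tag{7}$$
In particular, $\|\mathbb E_\nu\theta\|\le\Delta^{-2}\le1$.

Let $A$ be the positive part of $\Gamma-\Sigma$, and let $P$ be the projection onto its range. Since $\Gamma-\Sigma\preceq\Gamma$, we have $\|A\|\le1/N$. The function $\|P\theta\|^2$ is 2-Lipschitz on the unit sphere, so (7) gives
$$\operatorname{tr}A=\mathbb E_\pi\|P\theta\|^2-\mathbb E_\nu\|P\theta\|^2+\|P\,\mathbb E_\nu\theta\|^2\le3\Delta^{-2}.$$

Now use $\Sigma\succeq\Gamma-A$ and take $t=U\ln2+a$. Outside an event of probability $2^{-U}e^{-a}$, on $\mathcal T$,
$$1-W^\top\Sigma W\le2\sqrt{a/N}+6\Delta^{-2}+3(U\ln2+a)/N.$$
Because $N\ge d$, we have $a/N\le1/(16\Delta^4)$. Multiplying by $2\Delta^2$ shows that Assumption 2 holds with $\kappa=14+5\Delta^2U/N$. Proposition 4 gives the theorem. ∎
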